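# A SHORT PROOF OF THE MINIMUM DISCRIMINATION INFORMATION THEOREM FOR $\varphi$-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

Abstract: For convex differentiable $\varphi$, Rüschendorf gave necessary and sufficient conditions on the density $p^*$ of a $\varphi$-projection under linear constraints. The substantial part of his theorem says that $\varphi'(p^*)$ is an $L^1$-limit of constraint functions. We obtain this from one chain of inequalities, which bounds the approximation error by a second difference of $\varphi$. The $L^1$-statement is proved when $\varphi((1\pm\delta)p^*)$ is integrable for some $\delta>0$. For the Kullback-Leibler, power and $\chi^\alpha$-divergences ($\alpha>1$) this holds as soon as the divergence is finite. The condition is missing from the original statement, and we show that whenever it fails, that statement is false for suitable constraints. Almost sure approximation holds for every projection with finite divergence.

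AMS subject classification: 62B10, 94A17.

Key words and phrases: $\varphi$-projections, linear constraints, second differences.

## 1. Introduction

Let $R$ be a probability measure on $(X,\mathcal A)$. For a probability measure $P$ put $p=\frac{dP}{d\lambda}/\frac{dR}{d\lambda}\in[0,\infty]$, where $\lambda=P+R$. The absolutely continuous part of $P$ is then $P_R=pR=1_{\{p<\infty\}}P$. Throughout, $\varphi:(0,\infty)\to\mathbb R$ is convex and differentiable, $\varphi(0)$ and $\varphi'(0)$ are defined as limits, and $0\cdot\infty=0$. Since $\varphi$ has an affine minorant,

$$(1)\qquad I(P)=I_\varphi(P|R)=\int\varphi(p)\,dR$$

exists in $(-\infty,\infty]$. A minimizer of $I$ in a set of probability measures is called a projection of $R$ on that set.

A vector space $F$ of real measurable functions and a probability measure $Q$ define two kinds of constraints:

$$(2)\qquad\begin{aligned}M&=\Big\{P;\ F\subset L^1(P),\ \int f\,dP=\int f\,dQ\ \text{ for } f\in F\Big\},\\ \tilde M&=\Big\{P;\ F\subset L^1(P_R),\ \int f\,dP_R=\int f\,dQ_R\ \text{ for } f\in F\Big\}.\end{aligned}$$

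Here $F\subset L^1(Q)$, respectively $F\subset L^1(Q_R)$, is assumed. For a candidate $P^*$ with density $p^*$ let

$$g=\varphi'(p^*)\,1_{\{0<p^*<\infty\}},\qquad F_1=\mathbb R+F,\qquad \tilde F_1=\mathbb R+1_{\{p^*<\infty\}}F .$$

Note that $P^*\{p^*=0\}=0$. The closure of a space $G$ in $L^1(P^*)$ is written $L^1(G,P^*)$.

For $\varphi(u)=u\log u$, Kullback [4] showed that an admissible density of the form $e^f$, $f\in F_1$, is optimal. Csiszár [2] proved the converse up to $L^1$-closure. The main theorem of Rüschendorf [9, Theorem 5] extends both results. It assumes that $\varphi$ is strictly convex, $I(P^*)<\infty$ and $g\in L^1(P^*)$, and makes four assertions:

a) Projections on convex subsets of $M$ are characterized by a variational inequality.

b) A projection on $M$ satisfies $g\in L^1(F_1,P^*)$.

c) A projection on $\tilde M$ satisfies $g\in L^1(\tilde F_1,P^*)$.

d) An element $P^*$ of $\tilde M$ with $\varphi'(p^*)\in F$ is a projection on $\tilde M$.

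Later treatments include Liese and Vajda [6], Broniatowski and Keziou [1], who consider signed measures and use a growth condition on $\varphi$, and Léonard [5], who uses duality in Orlicz spaces.

The proof of b) and c) in [9] follows Csiszár's plan. One differentiates $I$ along segments to get a), concludes that $P^*$ solves a linear optimization problem, and analyses that problem with the Hahn-Banach theorem. The middle step also requires that bounded perturbations of $P^*$ have finite divergence, since a) says nothing about other measures. This is not checked in [9], and **b) and c) are false in the generality stated there**. The hypothesis they need is

$$(3)\qquad \varphi((1+\delta_0)p^*),\ \varphi((1-\delta_0)p^*)\in L^1(R)\quad\text{for some }\delta_0\in(0,1).$$

We replace this route by the single chain of inequalities (9). It treats $M$ and $\tilde M$ together. It uses no directional derivative of $I$, no variational inequality and no auxiliary optimization problem, and it is valid whether or not the perturbed measures have finite divergence. One limit remains, which does not involve the constraints and is explicit for the Kullback-Leibler and power divergences. From Douglas [3] and Csiszár [2] we keep the idea of perturbing $P^*$ by a bounded function supplied by the Hahn-Banach theorem.

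Theorem 2 gives a) and d) without additional assumptions, and b) and c) under (3). Theorem 3 shows that nothing is lost by (3): among the triples $(\varphi,R,P^*)$ admitted in [9], those satisfying (3) are exactly those for which b) and c) hold for all constraints.

## 2. Approximation by constraint functions and second differences

We need two elementary properties of $\varphi$. The first is the tangent inequality

$$(4)\qquad \varphi'(u)(v-u)\le\varphi(v)-\varphi(u)\qquad(u,v\ge0,\ \varphi(u)<\infty).$$

For the second, put

$$\Delta_s(u)=\varphi((1+s)u)-2\varphi(u)+\varphi((1-s)u)\qquad(0<u<\infty,\ |s|<1),$$

and $\Delta_s(0)=\Delta_s(\infty)=0$. As a function of $s$ this is even and convex, with value and derivative $0$ at $s=0$. Hence

$$(5)\qquad 0\le\Delta_s\le\Delta_\delta\ \text{ for }|s|\le\delta<1,\qquad \Delta_\delta/\delta\downarrow0\ \text{ as }\delta\downarrow0.$$

Let $(N,G)$ stand for either $(M,F_1)$ or $(\tilde M,\tilde F_1)$, and let $P^*\in N$. Then $G\subset L^1(P^*)$, and for measurable $k$,

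$$(6)\qquad |k|\le1\ \text{ and }\int fk\,dP^*=0\ \text{ for all }f\in G\quad\Longrightarrow\quad(1+k)P^*\in N.$$

Indeed, $(1+k)P^*$ has mass one and gives every $f\in G$ the same integral as $P^*$ does. Its absolutely continuous part is $1_{\{p^*<\infty\}}(1+k)P^*=(1+k)p^*R$, so in both cases these are the conditions in (2).

**Proposition 1.** Let $P^*$ be a projection on $N$ with $I(P^*)<\infty$, and let $A\in\mathcal A$ satisfy $\int_A|g|\,dP^*<\infty$. Then for $0<\delta<1$,

$$(7)\qquad \inf_{f\in G}\int_A|g-f|\,dP^*\le\frac1\delta\int_A\Delta_\delta(p^*)\,dR .$$

**Proof.** Call the infimum $d$. The functional $f+tg\mapsto td$ on $G+\mathbb Rg\subset L^1(1_AP^*)$ has norm at most one. By the Hahn-Banach theorem and $(L^1)^*=L^\infty$ (see [8, Theorems 5.16 and 6.16]) there is a measurable $h$ with

$$(8)\qquad |h|\le1_A,\qquad\int fh\,dP^*=0\ \text{ for }f\in G,\qquad\int gh\,dP^*=d .$$

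By (6), both measures $P_\pm=(1\pm\delta h)P^*$ belong to $N$. Using in turn (4), the inequality $I(P_-)\ge I(P^*)$, and (5), we get

$$(9)\qquad\begin{aligned}\delta d=\int g\,\delta hp^*\,dR&\le I(P_+)-I(P^*)\\&\le I(P_+)-2I(P^*)+I(P_-)\\&=\int\Delta_{\delta h}(p^*)\,dR\ \le\int_A\Delta_\delta(p^*)\,dR .\qquad\square\end{aligned}$$

**Remark 1.** Symmetric second differences are a classical test for the differentiability of convex functions (see Phelps [7, Chapter 1]). Their use here is that the last term of (9) no longer contains the unknown function $h$.

## 3. Characterization of $\varphi$-projections

### 3.1 Necessary and sufficient conditions

**Theorem 2.** Let $\varphi$ be convex and differentiable, and let $I(P^*)<\infty$.

a) Let $M'$ be a convex set of probability measures containing $P^*$. Then $P^*$ is a projection on $M'$ if and only if

$$\int\varphi'(p^*)(p^*-p)\,dR\le0\quad\text{for all }P\in M'\text{ with }I(P)<\infty .$$

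b) If $P^*$ is a projection on $M$, then $g$ is the $P^*$-a.s. limit of a sequence in $F_1$. If also (3) holds, then $g\in L^1(F_1,P^*)$.

c) If $P^*$ is a projection on $\tilde M$, then $g$ is the $P^*$-a.s. limit of a sequence in $\tilde F_1$. If also (3) holds, then $g\in L^1(\tilde F_1,P^*)$.

d) If $P^*\in\tilde M$ and $\varphi'(p^*)=f$ $R$-a.s. for some $f\in F$, then $P^*$ is a projection on $\tilde M$.

**Proof.** b), c) Assume (3). By (4) we have $\pm\delta_0p^*g\le\varphi((1\pm\delta_0)p^*)-\varphi(p^*)$ $R$-a.s., so $g\in L^1(P^*)$. Take $A=X$ in (7) and let $\delta\downarrow0$. Since $\Delta_{\delta_0}(p^*)\in L^1(R)$, the right side tends to $0$ by (5) and dominated convergence. Thus $g\in L^1(G,P^*)$.

Without (3), the same argument applies to $A_n=\{1/n\le p^*\le n\}\cup\{p^*=\infty\}$, where $g$ and $\Delta_{1/2}(p^*)$ are bounded. It yields $f_n\in G$ with $\int_{A_n}|g-f_n|\,dP^*\le2^{-n}$. Then $\sum_n1_{A_n}|g-f_n|$ is finite $P^*$-a.s. Since $A_n\uparrow\{p^*>0\}$, it follows that $f_n\to g$ $P^*$-a.s.

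d) For $P\in\tilde M$, integrating (4) gives $I(P)-I(P^*)\ge\int f\,dP_R-\int f\,dP^*_R=0$.

a) Let $P\in M'$ with $I(P)<\infty$. As $t$ decreases from $1$ to $0$, the quotient $[\varphi(p^*+t(p-p^*))-\varphi(p^*)]/t$ decreases from the integrable function $\varphi(p)-\varphi(p^*)$ to $\varphi'(p^*)(p-p^*)$. By monotone convergence,

$$\int\varphi'(p^*)(p-p^*)\,dR=\inf_{0<t\le1}\frac{I(P^*+t(P-P^*))-I(P^*)}{t}\in[-\infty,\infty).$$

If $P^*$ is a projection, the right side is nonnegative. Conversely, if it is nonnegative, then $t=1$ gives $I(P)\ge I(P^*)$. $\square$

**Remark 2.** The argument for a) is the usual one, as in [9] and Zălinescu [10, Proposition 4], and the use of (4) for d) is equally standard. The simplification concerns b) and c), which no longer depend on a). If $\varphi$ is strictly convex, the density of a projection with finite divergence on a convex set is $R$-a.s. unique, since otherwise a midpoint would have smaller divergence.

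### 3.2 The integrability condition cannot be weakened

The next result is not used in the proof above. It explains why (3) appears in the statement.

**Theorem 3.** Let $\varphi$ be strictly convex and differentiable, $I(P^*)<\infty$ and $g\in L^1(P^*)$. Suppose that (3) fails. Then there is a space $F$ of bounded functions, containing $1$, such that for $Q=P^*$ the measure $P^*$ is a projection on both $M$ and $\tilde M$, while

$$g\notin L^1(F_1,P^*)\quad\text{and}\quad g\notin L^1(\tilde F_1,P^*).$$

**Proof.** On $B=\{0<p^*<\infty\}$ define

$$r_s=\varphi((1+s)p^*)-\varphi(p^*)-sp^*g\qquad(s\ge-1).$$

This is nonnegative, convex in $s$ and zero at $s=0$, so it increases with $|s|$ on either side of $0$. The functions $\varphi(p^*)$ and $p^*g$ are $R$-integrable. The failure of (3) therefore gives a sign $\sigma\in\{-1,1\}$ with

$$\int_Br_{\sigma\delta}\,dR=\infty\quad\text{for all }\delta\in(0,1).$$

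On $K_n=\{1/n\le p^*\le n\}$ each $r_{\sigma\delta}$ is bounded, and $K_n\uparrow B$. In particular $p^*$ is not a.s. constant on $B$. As $\varphi'$ is strictly increasing, there is an $n_1$ such that $g$ is not $P^*$-a.s. constant on $K_{n_1}$. Choose $n_1<n_2<\cdots$ successively so that

$$(10)\qquad\int_{L_j}r_{\sigma/(j+1)}\,dR\ge1,\qquad L_j=K_{n_{j+1}}\setminus K_{n_j}.$$

Define a bounded function $h$ by $h=(-1)^j$ on $L_j$, $h=\alpha+\beta g$ on $K_{n_1}$, and $h=0$ outside $B$. The Gram matrix of $1$ and $g$ in $L^2(1_{K_{n_1}}P^*)$ is invertible, so we can choose $\alpha,\beta$ with

$$\int h\,dP^*=0,\qquad\int gh\,dP^*=1 .$$

Let $F$ consist of all bounded measurable $f$ with $\int fh\,dP^*=0$. The continuous functional $f\mapsto\int fh\,dP^*$ on $L^1(P^*)$ vanishes on $F_1$ and $\tilde F_1$ but not at $g$. So $g$ lies in neither closure.

It remains to show that $P^*$ is optimal. A linear functional that vanishes on the kernel of another is a multiple of it. Hence $P\in M$ implies $P-P^*=thP^*$, and $P\in\tilde M$ implies $P_R-P^*_R=thP^*$, for some real $t$. In both cases $p=(1+th)p^*$ $R$-a.s., and so

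$$I(P)=I(P^*)+t+\int_Br_{th}\,dR .$$

For $t=0$ this equals $I(P^*)$. For $t\ne0$ there are infinitely many $j$ such that $th=\sigma|t|$ on $L_j$ and $|t|\ge1/(j+1)$. Then (10) gives $I(P)=\infty$. $\square$

## 4. Examples and remarks

1) For $\varphi(u)=u\log u$,

$$\Delta_\delta(u)=u\,[(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)]\le2\delta^2u .$$

The right side of (7) is thus at most $2\delta$, and the $L^1$-statements follow without any convergence theorem. Property (6) also holds for $N=\{P\in M;\ P\ll R\}$ and $G=F_1$, so the same lines prove Csiszár's converse.

For a convex power $\varphi(u)=cu^\alpha$ one has $\Delta_\delta(u)=[(1+\delta)^\alpha-2+(1-\delta)^\alpha]\varphi(u)$. For $\varphi(u)=-\log u$ one has $\Delta_\delta(u)=-\log(1-\delta^2)$. Adding an affine function to $\varphi$ does not change $\Delta_\delta$. In all these cases the right side of (7) is $O(\delta)$, and $I(P^*)<\infty$ implies (3).

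For $\varphi(u)=|u-1|^\alpha$, $\alpha>1$, both $I(P^*)<\infty$ and (3) mean that $p^*\in L^\alpha(R)$. So (3) is no restriction for any of the differentiable divergences named in [9].

2) If $F$ is finite-dimensional, b) and c) hold as stated in [9] for every $\varphi$, without (3). A finite-dimensional space of random variables is closed under convergence in probability. The almost sure part of Theorem 2 therefore shows that $g$ coincides $P^*$-a.s. with an element of $F_1$, respectively $\tilde F_1$.

3) The situation of Theorem 3 does occur. On $X=\{1,2,\dots\}$ let $R\{k\}=ck^{-3}e^{-k}$, where $c$ is the normalizing constant, and let $a$ be the mean of $R$. Put

$$p^*(k)=k/a,\qquad\varphi(u)=e^{au}.$$

Then $g(k)=ae^k$. Both $I(P^*)=c\sum k^{-3}$ and $\int g\,dP^*=c\sum k^{-2}$ are finite, so the hypotheses of [9] hold.

Write $E^*$ for expectation under $P^*$. Take $Q=P^*$, and let $F$ consist of the bounded $f$ with $E^*(f\,|\,\text{even})=E^*(f\,|\,\text{odd})$. The elements of $M=\tilde M$ have the form

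$$P^*+t\,[P^*(\cdot\,|\,\text{even})-P^*(\cdot\,|\,\text{odd})].$$

For $t\ne0$ the density $p^*$ is multiplied by a constant greater than $1$ on one parity class, which makes the divergence infinite. Thus $P^*$ is the unique projection. However,

$$E^*(g\,|\,\text{odd})=a\,\frac{\sum_{k\text{ odd}}k^{-2}}{\sum_{k\text{ odd}}k^{-2}e^{-k}}\le\frac{\pi^2}{8}\,ae<ae^2\le E^*(g\,|\,\text{even}),$$

so $g\notin L^1(F_1,P^*)$.
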